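# Density-Ratios on Metric Spaces: Local Tuning Without Logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider estimating a density-ratio $f=dQ/dP$ in $L_{1,P}$ from samples of two unknown distributions on a metric space. Kpotufe (2017) showed that a global bandwidth chosen from data attains the minimax rate up to a logarithmic factor, under regularity conditions on the space, on $P$ and on $f$.

We give an estimator with no tuning parameter whose risk is within a universal constant of the bias–variance bound of the best partition of the space. This holds for every separable metric space, every pair $Q\ll P$ and all sample sizes. In Kpotufe's setting it removes the logarithm and the side conditions, and it gives the minimax rate jointly in the two sample sizes, the smoothness constant and the size of the ratio.

On doubling spaces the same estimator matches an oracle that chooses a separate bandwidth at every point, again with no logarithm. Thus the logarithmic price of adapting at a single point need not be paid on average. We show that this last statement fails on general metric spaces.

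## 1 INTRODUCTION

Importance weighting converts averages under a distribution $P$ into averages under another distribution $Q$. The weights are the values of $f=dQ/dP$, which must usually be learned from $N$ draws from $P$ and $n$ draws from $Q$ [2]. The error $\|\hat f-f\|_{1,P}$ controls the resulting bias for all bounded integrands at once.

Kpotufe [1] studied this problem on a metric space of covering dimension $d$, for ratios whose average modulus of continuity at scale $r$ is at most $\lambda r^\beta$. Write $m=n\wedge N$. His main result [1, Theorem 2] is that a data-driven bandwidth has, with high probability, an error with leading term

$$C(\mathcal X,f)\,\lambda^{d/(2\beta+d)}\left(\frac{V_{\mathcal B}\log m+\log(1/\delta)}{m}\right)^{\beta/(2\beta+d)}. \tag{1}$$

Here $V_{\mathcal B}$ bounds the VC dimension of balls. The theorem requires $P(B(x,r))\lesssim r^d$, an upper bound on $f$ (known or estimated beforehand), and $m$ above a threshold depending on $f$.

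A single bandwidth is also restrictive. The smoothness of $f$, the dimension of the data and the relative abundance of the two samples can all vary over the space. Tuning locally usually costs a logarithm. We show that this cost can be avoided.

**Results.** All our upper bounds concern one estimator, which uses only the distances between points.

- On any separable metric space it competes with all partitions of the space, up to a universal constant (Theorem 1).
- It improves (1) to $\lambda^{d/(2\beta+d)}(1/n+\|f\|_{2,P}^2/N)^{\beta/(2\beta+d)}$, with none of the side conditions above (Corollary 1). This rate is optimal (Theorem 3).
- On doubling spaces it competes with the best bandwidth function $x\mapsto r(x)$, for arbitrary $Q\ll P$ (Theorem 2). On general metric spaces no estimator does (Proposition 1).

**Paper outline.** Section 2 relates these results to earlier work. Section 3 sets up notation, and Section 4 gives the procedure and its guarantees. Section 5 derives Theorem 1 from four lemmas. The remaining proofs are in the appendix.

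## 2 DETAILED OVERVIEW AND PRIOR WORK

**Rates for density-ratios.** Lin, Ding and Han [4] obtain optimal rates for a matching estimator when the individual densities are smooth. Holzmann and Meister [3] obtain rates with no logarithm, for Hölder ratios of any order. They assume bounded Lebesgue densities and a lower bound on local mass, and they set the bandwidth from $\beta$ and $d$. Unbounded ratios are treated up to logarithmic factors in [5, 6], with selection by validation in [6]. Lepski-type tuning in an RKHS is analyzed in [7].

These works give rates over smoothness classes. Our bounds hold for each pair $(P,Q)$, and rates over classes follow from them. Like [1], and unlike [3, 5], we use only first-order smoothness.

**Local tuning.** Adapting to unknown smoothness at a fixed point costs a logarithmic factor [8]. Such a factor therefore appears in pointwise oracle inequalities [9, 10, 11], and in the bounds obtained by integrating them. Global selection can avoid it. Examples are Lepski's rule for varying bandwidths in white noise, over a range of Nikolskii classes [12], and histogram selection with a penalty based on the number of cells [13].

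In $L_1$, the stochastic error of a histogram is of order $\sum_A\sqrt{Q(A)/n}$, which can be far smaller than the number of cells suggests. The closest work we know is the SURF algorithm [14] for densities on the line. It merges dyadic blocks of order statistics using a penalty of this form, inflated by $\sqrt{\log n}$. We show that no inflation is needed. We know of no earlier bound like Theorem 2, even for density estimation.

Devroye and Lugosi [15] showed that the *actual* error of the best variable bandwidth cannot be matched. Our oracles, like the bounds of [1], measure bias by the modulus of continuity, so there is no conflict.

**Techniques.** We order the pooled sample by greedy merging. The analysis of this step adapts the counting argument for greedy set cover; see [17]. We then view $f$ as the odds that a point came from $Q$, a standard reduction [2], and select intervals by a rule of Goldenshluger–Lepski type [16]. The logarithm is removed by a fourth-moment recursion, which replaces the usual union bound.

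The query point is inserted among the data, as in Vovk's forecaster [18]. Here we also know its label, since the loss integrates over $P$. The risk then equals an in-sample risk, so no uniform convergence over balls is needed. Confidence is boosted by the median device of [19]. Proposition 1 embeds in a metric space the sparse-signal obstruction of Donoho and Johnstone [20].

## 3 PRELIMINARIES

### 3.1 Data and Distributions

Let $Q\ll P$ be Borel probability measures on a separable metric space $(\mathcal X,\rho)$, and fix a Borel version $f:\mathcal X\to[0,\infty)$ of $dQ/dP$. We observe independent samples $\mathbf X_P\sim P^N$ and $\mathbf X_Q\sim Q^n$. Balls $B(x,r)$ are open. The constants $c,C$ are universal unless stated otherwise, and may change between lines.

**Definition 1 (Modulus).** *Let $\epsilon_f(x,r)=\sup_{x'\in B(x,r)}|f(x')-f(x)|$, with $\epsilon_f(x,0)=0$. Let $\epsilon_{P,f}(r)=\int\epsilon_f(x,r)\,dP(x)$.*

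The functions $\epsilon_f(x,r)$ and $P(B(x,r))$ are Borel in $x$ and left-continuous in $r$. Hence all integrands below are measurable.

**Definition 2 (Oracles).** *For a Borel set $A$ with $P(A)>0$, let*

$$\sigma(A)=\sqrt{\frac{Q(A)}{n}+\frac{Q(A)^2}{N\,P(A)}}.$$

*The **partition oracle** is*

$$\mathcal R_{n,N}=\inf_{\mathcal A}\sum_{A\in\mathcal A}Q(A)\wedge\left\{\int_A\epsilon_f(x,16\operatorname{diam}A)\,dP(x)+\sigma(A)\right\},$$

*where $\mathcal A$ ranges over countable Borel partitions of $\mathcal X$, and null cells contribute $0$. The **pointwise oracle** is*

$$\mathcal L_{n,N}=\int f(x)\wedge\inf_{r>0}\left\{\epsilon_f(x,2r)+\sqrt{\frac{f(x)/n+f(x)^2/N}{P(B(x,r))}}\right\}dP(x).$$

Each pair of braces contains a bias and a standard deviation. The outer minimum corresponds to estimating $f$ by $0$. Since $\sigma(A)\ge Q(A)/\sqrt m$, we have $\mathcal R_{n,N}\ge 1\wedge m^{-1/2}$.

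**Definition 3 (Dimension).** *The space has **covering dimension** $d$, with constant $C_0$, if it has diameter at most $1$ and, for each $0<r\le1$, can be partitioned into at most $C_0r^{-d}$ Borel sets of diameter at most $r$. It has **doubling dimension** $d$ if every ball is covered by at most $2^d$ balls of half the radius.*

The first notion agrees with that of [1], up to the value of $C_0$.

### 3.2 Basic Estimator

Consider a list of points $z_1,\dots,z_M$ with labels $Y_i$. A point from $Q$ has label $1$, and a point from $P$ has label $0$. We first order the list without looking at the labels.

**Definition 4 (Greedy order).** *Define nested partitions $\mathcal C_j$, $j\in\mathbb Z$, of $[M]$ as follows. While $4^j$ is below the smallest nonzero distance, $\mathcal C_j$ groups coincident points. To pass from $\mathcal C_{j-1}$ to $\mathcal C_j$, declare all cells of $\mathcal C_{j-1}$ free, and repeat these steps until none is free:*

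1. *For each $i\in[M]$, form the union of the free cells that have a point at distance at most $4^j$ from $z_i$.*
2. *Make a union of largest cardinality a cell of $\mathcal C_j$. Its constituents are no longer free.*

*Ties are broken by position in the list. For large $j$ there is one cell. Renumber the points by a depth-first traversal, so that every cell of every $\mathcal C_j$ is an interval of $[M]$.*

A *dyadic interval* is a set $\{k2^l+1,\dots,(k+1)2^l\}$ contained in $[M]$. A *dyadic partition* is a partition into dyadic intervals.

**Definition 5 (Estimates).** *For an interval $I$, let $a_I=\sum_{i\in I}Y_i$ and $b_I=|I|-a_I$, and set*

$$\hat\theta_I=\frac{a_I}{b_I\vee1},\qquad s_I=\sqrt{a_I}+\frac{a_I}{\sqrt{b_I\vee1}}.$$

Thus $(N/n)\hat\theta_I$ is a ratio of empirical masses, and $s_I/n$ is an empirical counterpart of $\sigma$.

## 4 MAIN RESULTS

### 4.1 Data-driven Choice of a Partition

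**Intuition.** An interval is too long if refining it changes the estimate by more than noise can explain. Testing each subinterval separately would need a threshold of order $s_J\sqrt{\log M}$, because some subintervals fluctuate that much. We test whole refinements instead. A refinement that isolates an unusual subinterval also creates ordinary ones, and their penalties pay for the fluctuation.

**Procedure 1.**

SETUP. Let $\kappa$ be the universal constant of Lemma 2. Draw independent Poisson variables $n',N'$ with means $n/2,N/2$. If $n'>n$ or $N'>N$, return $\hat f\equiv0$. Otherwise keep the first $n'$ points of $\mathbf X_Q$ and the first $N'$ points of $\mathbf X_P$. Give each an independent uniform tag in $[0,1]$, and draw one more tag for the query.

PROCEDURE. To evaluate $\hat f(x)$:

1. Add $x$ to the pooled sample with label $0$. List the points by their tags, then put them in greedy order.
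2. For each dyadic interval $I$, compute
$$T_I=\Big(\max_{\Pi}\sum_{J\in\Pi}\big(b_J|\hat\theta_J-\hat\theta_I|-\kappa s_J\big)\Big)_+,\qquad \Gamma_I=T_I+\kappa s_I,$$
where $\Pi$ ranges over dyadic partitions of $I$.
3. Let $\hat\Pi$ minimize $\sum_{I\in\Pi}\Gamma_I$ over dyadic partitions of $[M]$, with a fixed rule for ties.
4. Return $\hat f(x)=(N/n)\hat\theta_I$, where $I\in\hat\Pi$ contains the query.

Step 1 takes polynomial time. Steps 2 and 3 take $O(M\log M)$ operations by dynamic programming.

For a confidence level $\delta\in(0,1)$, let $B$ be the least odd integer with $B\ge32\log(1/\delta)$. Run the procedure independently on $B$ disjoint pairs of subsamples, of sizes $\lfloor n/B\rfloor$ and $\lfloor N/B\rfloor$. Let $\hat f_\delta$ be the pointwise median of the results. If $B>m$, set $\hat f_\delta\equiv0$.

**Theorem 1 (Partition oracle).** *There is a universal constant $C$ such that, for every separable metric space, all $Q\ll P$ and all $n,N\ge1$,*

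$$\mathbb E\|\hat f-f\|_{1,P}\le C\,\mathcal R_{n,N}.$$

*Moreover, with $L_\delta=\log(e/\delta)$, we have with probability at least $1-\delta$ that*

$$\|\hat f_\delta-f\|_{1,P}\le C\,\mathcal R_{n/L_\delta,\,N/L_\delta}.$$

We now specialize to the smoothness condition of [1].

**Assumption 1.** *For some $\lambda,\beta>0$, we have $\epsilon_{P,f}(r)\le\lambda r^\beta$ for all $r>0$.*

**Corollary 1 (Adaptive rates).** *Suppose $\mathcal X$ has covering dimension $d$ and Assumption 1 holds. Let $m_*=(1/n+\|f\|_{2,P}^2/N)^{-1}$. Then, for some $C=C(C_0,d)$,*

$$\mathbb E\|\hat f-f\|_{1,P}\le C\left(\lambda^{d/(2\beta+d)}m_*^{-\beta/(2\beta+d)}+m_*^{-1/2}\right).$$

*With probability at least $1-\delta$, the error of $\hat f_\delta$ obeys the same bound with $m_*/L_\delta$ in place of $m_*$.*

*Proof.* Take a partition into $K\le C_0(16/r)^d$ cells of diameter at most $r/16$. Jensen's inequality gives $\sum_AQ(A)^2/P(A)\le\|f\|_{2,P}^2$. By Cauchy–Schwarz, $\sum_A\sigma(A)\le\sqrt{K/m_*}$. Hence $\mathcal R_{n,N}\le\lambda r^\beta+\sqrt{K/m_*}$. Choose $r=1\wedge(\lambda^2m_*)^{-1/(2\beta+d)}$. The second claim follows in the same way. □

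Compared with (1), the term $V_{\mathcal B}\log m$ is gone and the constant does not depend on $f$. No condition is placed on the class of balls, on their masses or on the sample sizes.

### 4.2 Competing with a Pointwise Choice of $r$

**Theorem 2 (Pointwise oracle).** *If $\mathcal X$ has doubling dimension $d$, then $\mathcal R_{n,N}\le C\,2^{20d}\mathcal L_{n,N}$ for all $Q\ll P$ and all $n,N$. Consequently,*

$$\mathbb E\|\hat f-f\|_{1,P}\le C\,2^{20d}\int f(x)\wedge\inf_{r>0}\left\{\epsilon_f(x,2r)+\sqrt{\frac{f(x)/n+f(x)^2/N}{P(B(x,r))}}\right\}dP(x).$$

The infimum is inside the integral. Only the metric is assumed doubling, so $P$ is arbitrary and $f$ may be unbounded.

**Remark 1.** The gain over (1) can be polynomial. Let $P$ be uniform on $[0,1]^d$ with $d\ge3$, and let $f$ take two different values on the two halves of the cube. Assumption 1 holds only for $\beta\le1$, so (1) gives at best $(\log m/m)^{1/(d+2)}$. At distance $t$ from the jump, the integrand above is $O(1\wedge(mt^d)^{-1/2})$. Theorem 2 therefore gives $O(m^{-1/d})$.

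Some geometric condition is needed in Theorem 2, even if the oracle is charged bias on much larger balls. Let $\mathcal L^{(q)}_{n,N}$ be the pointwise oracle with $\epsilon_f(x,qr)$ in place of $\epsilon_f(x,2r)$.

**Proposition 1.** *For each integer $q\ge2$ there are constants $c_q,C_q>0$ such that the following holds for infinitely many $n$. There exist a finite metric space, a known $P$, and a family of distributions $Q$, all with $\mathcal L^{(q)}_{n,n}\le C_qn^{-1/2}$, over which every estimator has maximal risk at least $c_q\sqrt{(\log n)/n}$.*

The statement is invariant under rescaling the metric. A small enough copy of any finite space has covering dimension $1$ with $C_0=1$. So covering dimension cannot replace doubling dimension in Theorem 2.

### 4.3 Rate Optimality

Part (a) below shows that the stochastic term of the partition oracle is needed near every pair $(P,Q)$, even if the partition is known. Part (b) shows that Corollary 1 is sharp.

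**Theorem 3.** *(a) There are universal constants $t_0\in(0,1/8]$ and $c,C>0$ with the following property. Fix $Q\ll P$, a finite partition $\mathcal A$ into cells of positive $P$-mass, and $0<t\le t_0$. Put $\tau_A=1\wedge(nQ(A)\wedge NP(A))^{-1/2}$. Let $\mathcal P_t$ consist of the pairs $(P',Q')$ obtained by multiplying $P$ and $Q$ on each cell $A$ by constants in $[1-t\tau_A,1+t\tau_A]$, then normalizing. Every estimator $\tilde f$ satisfies*

$$\sup_{\mathcal P_t}\mathbb E\Big\|\tilde f-\frac{dQ'}{dP'}\Big\|_{1,P'}\ge t\Big(c\sum_{A\in\mathcal A}Q(A)\wedge\sigma(A)-\frac{C}{\sqrt m}\Big).$$

*(b) Let $d\in\mathbb N$, $\beta>0$, $2\le G\le2+\lambda$ and $m_G=(1/n+G/N)^{-1}$. Suppose $m_G^{-1/2}\le\lambda\le m_G^{\beta/d}$, and that $m$ exceeds a universal constant. Consider all pairs on subsets of $([0,1]^d,\ell_\infty)$ that satisfy Assumption 1 and $\|f\|_{2,P}^2\le G$. The minimax risk over these pairs is at least*

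$$c(\beta,d)\,\lambda^{d/(2\beta+d)}m_G^{-\beta/(2\beta+d)}.$$

**Remark 2.** The stated range of $\lambda$ is the one in which the rate lies between $m_G^{-1/2}$ and $1$. Larger values of $G$ add no pairs, because on a space of diameter at most $1$, Assumption 1 forces $\|f\|_{2,P}^2\le\sup f\le1+\lambda$.

## 5 ANALYSIS OVERVIEW

We state four lemmas, proved in Appendix A, and deduce Theorem 1.

### 5.1 The Greedy Order

A set of small diameter may be split among many cells, but few of its points fall in small cells.

**Lemma 1.** *The cells of $\mathcal C_j$ have diameter at most $4^{j+1}$. Let $S\subset[M]$ index a set of diameter at most $4^j$, and let $C_i\in\mathcal C_j$ be the cell containing $i$. Then*

$$\sum_{i\in S}|C_i|^{-1/2}\le2\sqrt{|S|}.$$

### 5.2 Rates on One Interval

In this subsection and the next, $Y_1,\dots,Y_M$ are independent Bernoulli variables with fixed odds $\theta_i\in[0,\infty)$. Put

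$$\eta_i=\frac{\theta_i}{1+\theta_i},\qquad v_i=\eta_i(1-\eta_i),\qquad \zeta_i=Y_i-\theta_i(1-Y_i)=(1+\theta_i)(Y_i-\eta_i).$$

Then $\zeta_i$ has mean $0$ and variance $\theta_i$, and $\eta_i=(1+\theta_i)v_i=\sqrt{\theta_iv_i}$. If two odds are within a given factor of each other, so are the corresponding values of $\eta$, $v$ and $1+\theta$.

For an interval $I$, let $\alpha_I$, $V_I$ and $\zeta_I$ be the sums over $I$ of $\eta_i$, $v_i$ and $\zeta_i$. Define

$$\omega_I=\log\frac{\max_I\theta_i}{\min_I\theta_i}\in[0,\infty],\qquad \phi(I)=1\wedge\big(\omega_I+V_I^{-1/2}\big),$$

with $\omega_I=0$ if all the odds vanish. The quantity $\phi(I)$ plays the role of a relative error on $I$. The next lemma is where the logarithm is avoided.

**Lemma 2 (Maximal inequality).** *There is a universal constant $\kappa\ge1$ such that the following holds. Let $I$ be dyadic with $\omega_I\le1$. Put $\theta=\min_I\theta_i$ and $v=\theta/(1+\theta)^2$, and suppose $|I|v\ge2^{13}$. Then*

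$$\mathbb E\Big(\max_\Pi\sum_{J\in\Pi}(|\zeta_J|-\kappa s_J)\Big)_+\le\kappa\sqrt{|I|\theta},$$

*where $\Pi$ ranges over dyadic partitions of $I$.*

**Lemma 3.** *For every dyadic interval $I$,*

$$\mathbb E\Big[\sum_{i\in I}(1-Y_i)|\hat\theta_I-\theta_i|+2\Gamma_I\Big]\le C\alpha_I\phi(I).$$

### 5.3 Integrated Rates

Let $\phi_i^*$ be the minimum of $\phi(I)$ over all intervals containing $i$, dyadic or not. A single partition does nearly as well as these separate choices.

**Lemma 4.** *There is a dyadic partition $\Pi$ of $[M]$, depending only on the odds, such that $\sum_{I\in\Pi}\alpha_I\phi(I)\le C\sum_i\eta_i\phi_i^*$.*

For $g\in\mathbb R^M$, write $\|g\|=\sum_i(1-Y_i)|g_i|$. Let $\hat\theta_\Pi$ be the vector equal to $\hat\theta_I$ on each $I\in\Pi$, and let $\boldsymbol\theta=(\theta_i)_i$.

**Proposition 2.** $\ \mathbb E\|\hat\theta_{\hat\Pi}-\boldsymbol\theta\|\le C\sum_i\eta_i\phi_i^*$.

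*Proof.* Take $\Pi$ from Lemma 4. The maximal members of $\Pi\cup\hat\Pi$ partition $[M]$. Each such $I$ belongs to one of the two partitions and is a union of cells $J$ of the other. Its contribution to $\|\hat\theta_{\hat\Pi}-\hat\theta_\Pi\|$ is

$$\sum_Jb_J|\hat\theta_J-\hat\theta_I|\le T_I+\kappa\sum_Js_J\le\Gamma_I+\sum_J\Gamma_J.$$

Summing, and using the minimality of $\hat\Pi$, gives $\|\hat\theta_{\hat\Pi}-\hat\theta_\Pi\|\le2\sum_{I\in\Pi}\Gamma_I$. Now apply the triangle inequality and Lemmas 3 and 4. □

### 5.4 Proof of Theorem 1

**Reduction to the sample.** By Chebyshev's inequality, the event that $n'>n$ or $N'>N$ has probability at most $4/m\le4\mathcal R_{n,N}$. The loss on this event is $1$. We may therefore analyze the procedure as if both samples were infinite.

The tagged samples are then independent Poisson processes, whose locations have intensities $NP/2$ and $nQ/2$. We use two standard facts [21].

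- *Marking.* Given the pooled locations and tags, the labels are independent, with odds $\theta_i=nf(z_i)/N$.
- *Mecke's formula.* A Poisson process $\Xi$ of intensity $\mu$ satisfies $\mathbb E\sum_{z\in\Xi}h(z,\Xi)=\int\mathbb E\,h(z,\Xi+\delta_z)\,d\mu(z)$ for measurable $h\ge0$.

Apply Mecke's formula to the tagged $P$-sample. Adding the point $z$ is exactly Step 1 of the procedure, so

$$\mathbb E\|\hat f-f\|_{1,P}=\frac2n\,\mathbb E\|\hat\theta_{\hat\Pi}-\boldsymbol\theta\|\le\frac Cn\,\mathbb E\sum_i\eta_i\phi_i^*. \tag{2}$$

The last two expressions refer to the pooled sample with no query added. The inequality is Proposition 2, applied conditionally on the locations and tags. This is legitimate because the greedy order ignores the labels.

**Comparison with a partition.** Fix a partition $\mathcal A$ and a cell $A$ with $P(A)>0$; null cells almost surely contain no points. Let $S=\{i:z_i\in A\}$ and $r=\operatorname{diam}A$. Since $\phi_i^*\le1$,

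$$\mathbb E\sum_{i\in S}\eta_i\phi_i^*\le nQ(A)/2. \tag{3}$$

For a second bound, choose $j$ with $4^{j-1}<r\le4^j$, and let $C_i\in\mathcal C_j$ contain $i$. By Lemma 1, the points of $C_i$ lie in $B(z_i,16r)$. If $r=0$, use the classes of coincident points instead. If $r=\infty$, use $C_i=[M]$.

Put $\Delta(x)=1\wedge(\epsilon_f(x,16r)/f(x))$, with $\Delta=1$ where $f=0$. Put $\theta_A=nQ(A)/(NP(A))$. We claim that, for $i\in S$,

$$\eta_i\phi_i^*\le3\eta_i\Delta(z_i)+\tfrac32\sqrt{\theta_A/|C_i|}.$$

This is immediate if $\Delta(z_i)>1/3$. Otherwise $f/f(z_i)$ lies in $[1-\Delta(z_i),1+\Delta(z_i)]\subset[2/3,4/3]$, both on $A$ and on the points of $C_i$. Hence $\omega_{C_i}\le3\Delta(z_i)$, $V_{C_i}\ge\frac23|C_i|v_i$ and $\theta_i\le\frac32\theta_A$. The claim follows from $\phi_i^*\le\phi(C_i)$ and $\eta_i=\sqrt{\theta_iv_i}$.

Sum the claim over $S$ using Lemma 1. Since $\mathbb E|S|=(NP(A)+nQ(A))/2$, Jensen's inequality gives

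$$\mathbb E\sum_{i\in S}\eta_i\phi_i^*\le\frac{3n}2\int_A\Delta\,dQ+3\sqrt{\theta_A\mathbb E|S|}\le3n\Big(\int_A\epsilon_f(x,16r)\,dP+\sigma(A)\Big). \tag{4}$$

Use the smaller of (3) and (4) in each cell, substitute in (2), and take the infimum over $\mathcal A$. This proves the first statement.

**High probability.** Note that $B\le34L_\delta$, so $\mathcal R_{n/B,N/B}\le\sqrt{34}\,\mathcal R_{n/L_\delta,N/L_\delta}$. If $B>m$, then $\mathcal R_{n/B,N/B}=1$, which equals the loss. Otherwise each run $\hat f_k$ has risk at most $E=C\mathcal R_{n/B,N/B}$.

Call a run accurate if its error is at most $8E$. By Markov's and Hoeffding's inequalities, at least $3B/4$ runs are accurate, with probability at least $1-e^{-B/32}\ge1-\delta$. At each $x$, at least $B/2$ runs are as far from $f(x)$ as the median is, and at least $B/4$ of these are accurate. Thus, pointwise,

$$|\hat f_\delta-f|\le\frac4B\sum_{k\text{ accurate}}|\hat f_k-f|.$$

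Integrating gives $\|\hat f_\delta-f\|_{1,P}\le32E$. □

## 6 FINAL REMARKS

For integrated absolute error, tuning a density-ratio estimator locally costs only a constant factor. On general metric spaces this holds against partitions, and on doubling spaces it holds against pointwise bandwidths.

The procedure is meant to establish what is attainable. The value of $\kappa$ given by the proof is large, and the order is recomputed for each query. We have not optimized the dependence on $d$ in Theorem 2. Finally, the method uses only distances and locally constant fits. We leave open whether local polynomial estimators such as that of [3] admit an analogue of Theorem 2.

## A PROOFS OF THE LEMMAS

*Proof of Lemma 1.* By induction, every point of a new cell is within $4^j+4^j$ of the point $z_i$ that generated it. This gives the diameter bound.

Fix $t$, and suppose $S_t=\{i\in S:|C_i|\le t\}$ is nonempty. Consider the first cell of $\mathcal C_j$ to be formed that meets $S_t$. Just before it is formed, all of $S_t$ lies in free cells. The union generated by any point of $S_t$ then contains $S_t$. The chosen cell therefore has at least $|S_t|$ points, so $|S_t|\le t$.

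It follows that the $k$-th smallest of the numbers $|C_i|$, $i\in S$, is at least $k$. Finally, $\sum_{k\le|S|}k^{-1/2}\le2\sqrt{|S|}$. □

*Proof of Lemma 2.* For dyadic $J\subset I$, put

$$t_J=|J|v,\qquad u_J=\sqrt{|J|\theta}=(1+\theta)\sqrt{t_J}.$$

Let $W_J$ be the maximum in the lemma, taken over dyadic partitions of $J$. Define

$$U_J=\Big(\frac{W_J}{\kappa u_J}+\frac12\Big)_+.$$

We show by induction on $|J|$ that $\mathbb EU_J^4\le2^{-8}$ whenever $t_J\ge2^{13}$. The case $J=I$ implies the lemma.

*Two estimates.* Suppose $t_J\ge2^{13}$. Since $|\zeta_i|\le1+\theta_i$ and $\theta_i\le e\theta$,

$$\mathbb E\zeta_J^4\le3\Big(\sum_J\theta_i\Big)^2+\sum_J(1+\theta_i)^2\theta_i\le43u_J^4. \tag{5}$$

Next let $F_J$ be the event $\{s_J<u_J/2\}$. As $s_J^2\ge|J|\hat\theta_J$, this event forces $\hat\theta_J<\theta/4$. It also forces $b_J\ge1$, since otherwise $\hat\theta_J=|J|\ge1/v\ge\theta$. So on $F_J$,

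$$a_J<\frac{|J|\theta}{4+\theta}\le\frac{|J|\theta}{1+\theta}-\frac34t_J\le\mathbb Ea_J-\frac34t_J.$$

The variance of $a_J$ is $V_J\le et_J$. Chebyshev's inequality gives

$$\Pr(F_J)\le5/t_J\le2^{-10}. \tag{6}$$

*Base case: $2^{13}\le t_J<2^{14}$.* Every partition $\Pi$ of $J$ satisfies $\sum_{J'\in\Pi}s_{J'}\ge s_J$, because the square root is subadditive and $b_{J'}\le b_J$. Hence $W_J\le\sum_J|\zeta_i|-\kappa s_J$. Since $u_J\ge1+\theta$, this gives

$$U_J\le\frac{eZ}\kappa+\frac12\mathbf 1_{F_J},\qquad Z=\sum_{i\in J}|Y_i-\eta_i|.$$

The variable $Z$ is a sum of independent terms in $[0,1]$, with mean $2V_J\le2^{15}e$. As $\mathbb Ee^Z\le e^{2\mathbb EZ}$, its fourth moment is bounded by a universal constant. Using $(x+y)^4\le8x^4+8y^4$ and (6), we get $\mathbb EU_J^4\le C\kappa^{-4}+2^{-11}$. This is at most $2^{-8}$ for large $\kappa$.

*Inductive step.* Let $J',J''$ be the halves of $J$. Then

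$$W_J=\max\{|\zeta_J|-\kappa s_J,\ W_{J'}+W_{J''}\},\qquad u_{J'}=u_{J''}=u_J/\sqrt2.$$

Since $1-1/\sqrt2>1/4$, it follows that

$$U_J\le\max\left\{\frac{|\zeta_J|}{\kappa u_J}+\frac12\mathbf 1_{F_J},\ \frac{(U_{J'}+U_{J''}-1/4)_+}{\sqrt2}\right\}.$$

By (5) and (6), the first entry has fourth moment at most $344\kappa^{-4}+2^{-11}\le2^{-10}$, for large $\kappa$.

For the second entry we use, for $x,y\ge0$,

$$(x+y-1/4)_+^4\le x^4+y^4+(4xy)^4.$$

This is clear if $x\le1/4$ or $y\le1/4$. Otherwise $(x-1/4)(y-1/4)\ge0$ gives $x+y-1/4\le4xy$. The variables $U_{J'}$ and $U_{J''}$ are independent, so

$$\mathbb EU_J^4\le2^{-10}+\tfrac14\big(2\cdot2^{-8}+2^8\cdot2^{-16}\big)=2^{-8}.\qquad\square$$

*Proof of Lemma 3.* We always have $T_I\le2a_I$, $s_I\le2a_I$ and

$$\sum_I(1-Y_i)|\hat\theta_I-\theta_i|\le a_I+\sum_I(1-Y_i)\theta_i.$$

Both terms on the right have mean $\alpha_I$. So the expectation in the lemma is at most $C\alpha_I$. With $\theta,v$ as in Lemma 2, this suffices if $\omega_I>1$ or $|I|v<2^{13}$, because then $\phi(I)\ge c$.

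In the remaining case, put $u=\sqrt{|I|\theta}$ and $D_J=\sum_J(1-Y_i)(\theta_i-\theta)$. For each $J\subset I$,

$$b_J|\hat\theta_J-\theta|\le|a_J-\theta b_J|\le|\zeta_J|+D_J.$$

With $W_I$ as in the previous proof, the triangle inequality gives

$$\sum_I(1-Y_i)|\hat\theta_I-\theta_i|\le|\zeta_I|+2D_I,\qquad T_I\le(W_I)_++|\zeta_I|+2D_I.$$

Also $a_I\le|\zeta_I|+e\theta b_I$, so $s_I\le\sqrt{a_I}+|\zeta_I|+e\theta\sqrt{b_I}$.

We have $\mathbb E\zeta_I^2\le eu^2$, $\mathbb Ea_I\le eu^2$ and $\theta^2\mathbb Eb_I\le\theta^2|I|/(1+\theta)\le u^2$. Moreover $\mathbb ED_I=\sum_I\eta_i(1-\theta/\theta_i)\le\alpha_I\omega_I$. Together with Lemma 2, these bound the expectation by $C(\alpha_I\omega_I+u)$. Finally,

$$\alpha_IV_I^{-1/2}\ge(1+\theta)\sqrt{V_I}\ge u/\sqrt e.$$

Combining this with the bound $C\alpha_I$ proves the lemma. □

*Proof of Lemma 4.* Call an interval *good* if $\omega_I^2V_I\le1$. Singletons are good, and so are subintervals of good intervals. Going from left to right, split $[M]$ into intervals $I_1,I_2,\dots$, each the longest good interval with its left endpoint. Put

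$$\psi_k=1\wedge V_{I_k}^{-1/2},\qquad w_k=\alpha_{I_k}\psi_k.$$

Then $\alpha_{I_k}\phi(I_k)\le2w_k$. Call $i\in I_k$ *exceptional* if $\phi_i^*<\psi_k/12$. We show that exceptional points can be charged to a neighboring interval.

Let $i$ be an exceptional point of $I_k$ with the largest odds, and write $L=\psi_k^{-2}=1\vee V_{I_k}$. There is an interval $H\ni i$ with

$$\omega_H^2<\frac1{144L},\qquad V_H>144L.$$

In particular, every subinterval of $H$ with $V\le144L$ is good. On one side of $I_k$, the set $H\setminus I_k$ has $V>64L$. Let $H'$ be its shortest piece adjacent to $I_k$ with $V_{H'}\ge64L$. Since each $v_j\le1/4$, we have $V_{H'}\le64L+1/4$.

The neighbor $I_{k'}$ on that side contains $H'$. On the right, this holds because $H'$ is good. On the left, if $I_{k-1}\subsetneq H'$, then adding the first point of $I_k$ to $I_{k-1}$ gives a subinterval of $H$ with $V\le64L+1/2$. That interval is good, contradicting the choice of $I_{k-1}$.

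Thus $V_{I_{k'}}\ge64L$ and $\omega_{I_{k'}}\le1/8$. All odds in $I_{k'}$ are at least $e^{-1/8-1/12}\theta_i\ge\theta_i/2$. Therefore

$$w_{k'}\ge\tfrac12(1+\theta_i)\sqrt{V_{I_{k'}}}\ge4(1+\theta_i)\sqrt L.$$

On the other hand, the exceptional points of $I_k$ contribute at most $(1+\theta_i)V_{I_k}\psi_k\le(1+\theta_i)\sqrt L\le w_{k'}/4$ to $w_k$. Each interval has at most two neighbors, so

$$\sum_kw_k\le12\sum_i\eta_i\phi_i^*+\frac12\sum_kw_k.$$

Hence $\sum_k\alpha_{I_k}\phi(I_k)\le48\sum_i\eta_i\phi_i^*$.

Finally, split each $I=I_k$ into its maximal dyadic subintervals $J$. There are at most two of each length. If $\phi(I)=1$, then $\sum_J\alpha_J\phi(J)\le\alpha_I\phi(I)$. Otherwise $\omega_J\le\omega_I<1$, and

$$\alpha_JV_J^{-1/2}\le e^{3/2}\sqrt{|J|/|I|}\;\alpha_IV_I^{-1/2}.$$

Summing the geometric series gives $\sum_J\alpha_J\phi(J)\le C\alpha_I\phi(I)$. □

## B PROOF OF THEOREM 2

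Put $g=1/n+f/N$. Define $\ell=1$ on $\{f=0\}$, and elsewhere

$$\ell(x)=1\wedge\inf_{r>0}\left\{\frac{\epsilon_f(x,2r)}{f(x)}+\sqrt{\frac{g(x)}{f(x)P(B(x,r))}}\right\}.$$

Then $\mathcal L:=\mathcal L_{n,N}=\int\ell\,dQ$. We build a partition from the level sets of $\ell$.

The set $\{\ell\ge1/4\}$ is one cell. Its cost is at most its $Q$-mass, which is at most $4\mathcal L$. For $j\ge2$, let $E_j=\{2^{-j-1}\le\ell<2^{-j}\}$. Since $\ell\ge1\wedge N^{-1/2}$, only finitely many $E_j$ are nonempty.

**Radii.** For $y\in\mathcal X$, let $r_j(y)\in[0,\infty]$ be the largest $r$ such that

$$f(y')\le(1+2^{2-j})f(y'')\quad\text{for all }y',y''\in B(y,r).$$

The function $r_j$ is either $1$-Lipschitz or identically infinite, and it is nonincreasing in $j$. On $B(y,r_j(y))$, both $f$ and $g$ vary by a factor of at most $2$.

If $x\in E_j$, some $r>0$ satisfies $\epsilon_f(x,2r)<2^{-j}f(x)$ and $f(x)P(B(x,r))>4^jg(x)$. The first inequality gives $r_j(x)\ge2r$. The second then gives

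$$Q\big(B(x,r_j(x)/2)\big)\ge4^jg(x)/2. \tag{7}$$

**Cells.** Let $\mathcal N_j$ be a maximal subset of $E_j$ whose distinct points satisfy $\rho(x,x')>(r_j(x)\wedge r_j(x'))/100$. It is countable by separability. Assign each $y\in E_j$ to the first $x\in\mathcal N_j$ with

$$\rho(x,y)\le(r_j(x)\wedge r_j(y))/100.$$

Let $A$ be the cell of $x$. For $y\in A$ we have $B(y,16\operatorname{diam}A)\subset B(x,r_j(x))$. So the bias term of $A$ is at most $2^{2-j}Q(A)$, and

$$\sigma(A)\le\sqrt{2g(x)Q(A)}\le2^{-j}Q(A)+2^jg(x).$$

Summing over the cells,

$$\mathcal R_{n,N}\le14\mathcal L+\sum_jS_j,\qquad S_j=2^j\sum_{x\in\mathcal N_j}g(x). \tag{8}$$

**Bounded overlap.** Each point $y$ lies in at most $\Lambda=2^{10d}$ of the balls $B(x,\frac23r_j(x))$, $x\in\mathcal N_j$. This is trivial if $r_j=\infty$, since $\mathcal N_j$ then has at most one point. Otherwise the centers of these balls satisfy $\frac35r_j(y)\le r_j(x)\le3r_j(y)$. They therefore lie in $B(y,2r_j(y))$ and are more than $\frac3{500}r_j(y)$ apart. Ten applications of the doubling property cover that ball by at most $\Lambda$ sets of diameter at most $r_j(y)/256$. Each such set contains at most one center.

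**Charging.** Let $J$ be the least integer with $2^J\ge4\Lambda$. Each $x\in\mathcal N_j$ is of one of two kinds.

- The ball $B(x,r_j(x)/2)$ is contained in $\{\ell\ge2^{-j-J-1}\}$. By (7), $2^jg(x)$ is at most $2^{1-j}$ times the $Q$-mass of this ball.
- The ball contains a point $y\in E_{j'}$ with $j'>j+J$. Let $x'\in\mathcal N_{j'}$ be the center assigned to $y$. Then $\rho(y,x')\le r_j(y)/100\le\frac3{200}r_j(x)$. So $x'\in B(x,\frac23r_j(x))$, and $g(x)\le2g(x')$.

Applying the overlap bound to each kind gives

$$S_j\le2^{1-j}\Lambda\,Q(\ell\ge2^{-j-J-1})+2\Lambda\sum_{j'>j+J}2^{j-j'}S_{j'}.$$

By downward induction, every $S_j$ is finite. Now sum over $j$, using $\sum_j2^{-j}\mathbf 1\{\ell\ge2^{-j-J-1}\}\le2^{J+2}\ell$. We obtain

$$\sum_jS_j\le2^{J+3}\Lambda\mathcal L+\frac12\sum_jS_j.$$

Thus $\sum_jS_j\le128\Lambda^2\mathcal L$, and (8) completes the proof. □

## C LOWER BOUNDS

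We use two standard testing bounds [22]. The average error of a test between two laws is at least $(1-\mathrm{TV})/2$. By Fano's inequality, the average error in identifying one of $\gamma\ge16$ laws is at least $1/2$ if their pairwise Kullback–Leibler divergences are at most $\frac14\log\gamma$.

*Proof of Theorem 3(a).* Draw independent uniform signs $\xi_A$. On a cell with $nQ(A)\le NP(A)$, multiply $Q$ by $1+t\tau_A\xi_A$. On any other cell, multiply $P$ by this factor. Let $Z_Q,Z_P$ be the resulting total masses, and $(P_\xi,Q_\xi)$ the normalized pair.

The new ratio is $f_\xi=(Z_P/Z_Q)h_\xi$. Here $h_\xi=f\cdot(1+t\tau_A\xi_A)^{\pm1}$ on $A$, with the exponent determined by the kind of cell. By independence, $\mathbb E(Z_Q-1)^2\le t^2/n$ and $\mathbb E(Z_P-1)^2\le t^2/N$. Both masses lie in $[7/8,9/8]$, so

$$\mathbb E\|f_\xi-h_\xi\|_{1,P}\le Ct/\sqrt m. \tag{9}$$

Flipping $\xi_A$ changes only one of the two distributions, say $Q_\xi$. The likelihood ratio is within $Ct\tau_A$ of $1$ on $A$, and within $Ct\tau_AQ(A)$ of $1$ elsewhere. The divergence between the two laws of the data is therefore at most $Cnt^2\tau_A^2Q(A)\le Ct^2$. The same holds when $P_\xi$ changes. For small $t_0$, Pinsker's inequality gives $\mathrm{TV}\le1/2$.

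The flip moves $h_\xi\mathbf 1_A$ by at least $2t\tau_AQ(A)$ in $L_{1,P}$. The two-point bound, summed over the cells, gives

$$\mathbb E\|\tilde f-h_\xi\|_{1,P}\ge\frac t2\sum_A\tau_AQ(A)\ge\frac t{2\sqrt2}\sum_AQ(A)\wedge\sigma(A).$$

Combine this with (9) and $P_\xi\ge P/2$. □

*Proof of Theorem 3(b).* Let $R=\lambda^{d/(2\beta+d)}m_G^{-\beta/(2\beta+d)}$. Then $m^{-1/2}\le m_G^{-1/2}\le R\le1$, and $\lambda(m_GR^2)^{-\beta/d}=R$. Put

$$H=1\vee2^{-\beta-2}G,\qquad K=\lceil K_0m_GR^2\rceil,$$

where $K_0\ge1$ is a large constant depending on $\beta$.

Choose $K$ grid points in $[0,1/2]^d$, at mutual distances at least $s=K^{-1/d}/4$. Let $Q$ be uniform on them. Let $P$ spread mass $1/H$ uniformly on them. If $H>1$, add the point $(1,\dots,1)$ to the space and give it the remaining $P$-mass.

For the partition into singletons,

$$\Sigma:=\sum_AQ(A)\wedge\sigma(A)=1\wedge\sqrt{K(1/n+H/N)}.$$

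Thus $1\wedge(\sqrt{2^{-\beta-2}K_0}\,R)\le\Sigma\le\sqrt{2K_0}\,R$. For large $K_0$ and $m$, part (a) gives a lower bound $ctR$ over $\mathcal P_t$.

It remains to check that $\mathcal P_t$ lies in the class, for a small enough $t=t(\beta,d)$. Each ratio $f'$ in the family satisfies $\|f'\|_{2,P'}^2\le\sup f'\le2H\le G$. On the grid we have $\tau_A\le\Sigma$, so $f'$ oscillates there by at most $8Ht\Sigma$. The grid has $P'$-mass at most $2/H$. There are three cases.

- For $r\le s$, the modulus vanishes.
- For $s<r\le1/2$, and for all $r>s$ if $H=1$, we have $\epsilon_{P',f'}(r)\le16t\Sigma$. This is at most $\lambda s^\beta$ for small $t$, because $\lambda s^\beta\ge c(\beta,d)R$.
- For $r>1/2$ and $H>1$, we have $G>4$, so $\lambda\ge G/2$. Then $\epsilon_{P',f'}(r)\le2H\le2^{-\beta}\lambda$.

So Assumption 1 holds. □

*Proof of Proposition 1.* Constants in this proof may depend on $q$. Let $L=2q^2$, let $\gamma$ be a large integer, and put $b=\gamma^{2^{L+1}}$ and $n=N=b^2$.

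*The space.* Attach $b$ paths to a common root. Each path has $L$ edges of length $1$, followed by one edge of length $2q$ that ends in a *tip*. Let $\mathcal X$ be the vertex set with the path metric. Give each vertex at depth $j\in\{0,\dots,L+1\}$ the weight $p_j=b^{-2+2^{1-j}}$. Then

$$p_0=1,\qquad \frac{p_j}{\sqrt{p_{j-1}}}=\frac1b,\qquad p:=p_{L+1}=\frac{\gamma^2}{b^2}.$$

The total weight lies in $[1,L+2]$. Normalize it to obtain $P$.

Divide the tips into $b/\gamma$ groups of size $\gamma$, and mark one tip in each group. Let $f$ be proportional to $1+h\mathbf 1_{\text{marked}}$, where $h=c_1\sqrt{\log\gamma}/\gamma$ and $c_1$ is small. The normalizing constant does not depend on the marks, and $1/2\le f\le2$.

*The oracle.* Use radius $2$ at vertices other than tips, radius $2q+1$ at unmarked tips, and radius $1$ at marked tips. In each case $B(x,qr)$ contains no tip other than possibly $x$, and at a marked tip it equals $\{x\}$. So the bias vanishes everywhere.

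The root contributes $O(n^{-1/2})$. Any other unmarked vertex has its parent in its ball, and contributes $O(p_j/\sqrt{np_{j-1}})=O(1/(b\sqrt n))$. There are at most $(L+1)b$ such vertices. The marked tips together contribute $O((b/\gamma)\sqrt{p/n})=O(n^{-1/2})$. Hence $\mathcal L_{n,n}^{(q)}\le C_qn^{-1/2}$.

*The risk.* Choose the marks independently and uniformly. Condition on the marks outside one group. The $\gamma$ remaining laws of the data have pairwise divergences at most $Cnph^2=Cc_1^2\log\gamma\le\frac14\log\gamma$. The corresponding ratios are at mutual $L_{1,P}$ distance at least $cph$ on that group. By Fano's inequality, every estimator has expected error at least $cph/4$ there. Summing over the groups gives a risk of at least

$$c\,\frac b\gamma\,ph=c\,c_1\frac{\sqrt{\log\gamma}}b\ge c_q\sqrt{\frac{\log n}n}.\qquad\square$$
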